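\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ck}{{\cal K}}
\newcommand{\cq}{{\cal Q}}
\newcommand{\ca}{{\cal A}}
\newcommand{\cd}{{\cal D}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{An infinite server system with packing constraints:\\
the choice among equally loaded servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the infinite server system with packing constraints, introduced by Stolyar as a model of virtual machine placement. His Greedy algorithm can work with server loads alone. It picks a load for each arrival so as to minimize the increment of $\sum_q X_q^{1+\alpha}$, where $X_q$ is the number of servers with load $q$. The known optimality theorem needs two additions to this rule: placeholder tokens, and a uniformly random choice among the servers having the selected load. We ask whether that choice matters, and what Greedy does when both additions are removed.

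The choice matters greatly for the transient. Let $r$ be the mean number of customers, and $d$ the largest number that fit into one server. If the oldest server is always chosen, a fixed fraction of the servers can be wasted for a time $r^{(d-17)/8}$, however small $\alpha$ is. Also, without tokens, Greedy can fail to minimize $\sum_q X_q^{1+\alpha}$ in steady state, for every $\alpha>0$.

Our main result is that Greedy nevertheless minimizes the number of occupied servers. Without tokens, and with any choice among equally loaded servers, even an adversarial one, its steady-state excess is $O(re^{-c/\alpha})$ for small $\alpha$ and large $r$. This level is reached on the time scale $r^d$. Capping the counts $X_q$ reduces the excess to $O(\sqrt{r\log r})$. The proof uses a Lyapunov function built from reduced costs, in place of fluid limits.
\end{abstract}

\section{Introduction}

A cloud data center must place each arriving virtual machine (VM) on a host at once, and would like to keep few hosts in use. Suppose a host has $B_m$ units of resource $m$, and a type $i$ VM needs $b_{i,m}>0$ of them. Then a host can carry $k_i$ VMs of each type $i$ provided that
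\begin{equation}\label{eq-vector}
\sum_i k_i b_{i,m}\le B_m \quad\mbox{for all } m.
\end{equation}
The left-hand sides form the {\em load} of the host. Two hosts with the same load can accept exactly the same new VMs. In classical bin packing, where items never leave, there is therefore no reason to tell them apart. With departures there is. A host of capacity $3$ may be filled by three VMs of size $1$, or by one of size $1$ and one of size $2$. The two hosts will lose their load in different ways, and it may be that only the second belongs in an optimal packing.

Stolyar \cite{St13} modeled this problem by an infinite server system with Poisson arrivals and independent exponential service times. He proposed the {\em Greedy} algorithm, which tries to minimize the increment of
\begin{equation}\label{eq-convex}
\sum_q X_q^{1+\alpha}
\end{equation}
at each arrival. Here $X_q$ counts the servers with load $q$ (or with exact contents $q$), and $\alpha>0$ is small, so that (\ref{eq-convex}) is a proxy for the number of occupied servers. Working with loads is attractive, since there can be far fewer loads than contents. It is shown in \cite{St13} that (\ref{eq-convex}) is asymptotically minimized if two features are added to the rule:\\
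(a) each departure creates a {\em token}, which is placed like an arrival and holds a place for a future customer;\\
(b) once the load has been selected, a server with that load is chosen {\em uniformly at random}.

Feature (b) uses up a freedom that an operator may want for other purposes, such as locality or the age of a host. So we ask:
\begin{quote}
{\em Does it matter which of the equally loaded servers receives the customer? What does Greedy achieve with neither (a) nor (b)?}
\end{quote}
We show that both features are essential for the results of \cite{St13}. Without (b), the fluid limit can have suboptimal fixed points. Without (a), the function (\ref{eq-convex}) need not be minimized. However, neither feature is needed for the underlying objective. In steady state Greedy uses nearly the minimum number of servers, whoever makes the choice. What the choice affects is the time needed to get there, which in the worst case is a high power of the system size.

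\subsection{Previous work}

The closest work is \cite{St13}. It explains why its proof for the token-free algorithm applies only to a closed system (Section 6), and it treats loads under uniform selection (Section 7). Stolyar and Zhong \cite{SZ13} use capped weights to obtain an excess of $O(r^p)$ servers, for any $p>1/2$, where $r$ is the mean number of customers. Their algorithm needs tokens and exact contents. We borrow the idea of a cap from them. The GRAND algorithms \cite{SZ15,SZ21} need no tokens and achieve an excess of $o(r)$, but they consist entirely of uniformly random choices. In the version for ranked servers \cite{St24}, the deterministic choice is made among empty servers only. A randomized Best Fit rule is analyzed in \cite{GZS}. Hong, Xie and Wang \cite{HXW} achieve $O(\sqrt r)$ in a more general model, with a policy computed from the known rates. Load-based rules for bin packing without departures are analyzed in \cite{Cs06,GR}, and the preprint version of \cite{GR} has heuristics and simulations for departures. We know of no earlier optimality result, for any load-based algorithm in this model, that allows an arbitrary choice among equally loaded servers.

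One of our tools comes from chemical reaction networks. Lemma~\ref{lem-affine} adapts the affine approximation construction used in \cite{OAI} to prove persistence; it is related to the zero-separating surfaces of \cite{Cr}. Peng, Deng, Zou and Li \cite{PDZL} prove a version with a margin, and use it to glue local potentials into a sum of exponentials, as we do; see also \cite{CC}. These ideas are not ours, but we include a proof of the form we need. The step specific to packing is the observation that rounded Greedy weights define prices, for which the total reduced cost is monotone whichever server is selected.

\section{Model and main results}\label{sec-model}

There are $I$ customer types. Type $i$ customers arrive as a Poisson process of rate $\lambda_i r$, and stay for exponential times with mean $1/\mu_i$, all independently. The rates $\lambda_i,\mu_i>0$ are fixed, and $r\ge1$ is the scale. We put $\rho_i=\lambda_i/\mu_i$. By rescaling $r$ we assume $\sum_i\rho_i=1$, except in numerical examples.

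The {\em configuration} of a server is the vector $k=(k_1,\dots,k_I)$ of the numbers of customers in it. The allowed configurations form a finite set $\bar\ck\subset\mathbb Z_+^I$. This set contains the unit vectors $e_i$, and with any $k$ it contains all $k'\le k$. Let $\ck=\bar\ck\setminus\{0\}$ and $d=\max_{k\in\ck}\sum_i k_i$. Empty servers are unlimited. A customer is placed on arrival and is never moved. With $X_k$ denoting the number of servers in configuration $k\in\ck$, let
$$
N=\sum_k X_k,\qquad Y=\sum_k kX_k,\qquad Z=\sum_i Y_i .
$$
Thus $N$ is the number of occupied servers. The process $Y$ does not depend on the placements. In steady state its components are independent and Poisson, with means $\rho_i r$. Under any discipline $N\ge L(Y)$, where
$$
L(y)=\min\Big\{\sum_k x_k ~:~ x\in\R_+^{\ck},\ \sum_k kx_k=y\Big\}.
$$
Since $L$ is convex and homogeneous, $\E N\ge rL^*$ in steady state, where $L^*=L(\rho)$.

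We fix a partition $\bar\cq$ of $\bar\ck$ into {\em aggregate configurations}, or {\em classes} for short. We write $q(k)$ for the class of $k$, and require two properties. First, $\{0\}$ is a class, denoted $0$. Second, if $q(k)=q(k')$ and $k+e_i\in\ck$, then $k'+e_i\in\ck$ and $q(k'+e_i)=q(k+e_i)$. In that case, with $q=q(k)$, we call $(q,i)$ an {\em edge} and write $q+e_i=q(k+e_i)$. The main examples are the partition by loads under (\ref{eq-vector}), and the partition of an arbitrary $\bar\ck$ into single configurations. Let $\cq=\bar\cq\setminus\{0\}$, $X_q=\sum_{k\in q}X_k$ and $X_0=0$. A class $q$ is {\em available} to type $i$ if $(q,i)$ is an edge, and either $q=0$ or $X_q>0$.

\begin{definition}[Greedy with a selection rule]
Let $\alpha>0$. Greedy-D sends a type $i$ arrival to an available class $q$ minimizing $X_{q+e_i}^\alpha-X_q^\alpha$. Greedy-I sends it to an available class minimizing the increment of $\Phi(X)=\sum_{q\in\cq}X_q^{1+\alpha}/(1+\alpha)$. Ties between classes, and the server within the class, are decided by a {\em selection rule}. No tokens are used.
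\end{definition}

A selection rule, like any discipline below, may depend on the contents of all servers and on the entire past, and may be randomized. It may not look into the future. An example is {\em oldest-first}, which picks the server that has been continuously occupied for the longest time. By a {\em steady state} we mean any regime in which the law of $X(t)$ does not depend on $t$. For rules such as oldest-first it exists, because the process regenerates when the system empties.

Our {\bf main results} are the following.\\
{\em (a) Under every selection rule, Greedy-D and Greedy-I use at most $(L^*+O(e^{-c/\alpha}))r$ servers on average in steady state, when $\alpha$ is small and $r$ is large. The relaxation time is $O(r^d)$. With capped counts, the excess over $rL^*$ is $O(\sqrt{r\log r})$. (See Theorem~\ref{th-main} and Corollary~\ref{cor-main}.)\\
(b) Under oldest-first selection, a fraction of the servers that does not depend on $\alpha$ can be wasted for a time $r^{(d-17)/8}$. Thus the worst-case relaxation time is $r^{\Theta(d)}$. (See Theorem~\ref{th-slow}.)\\
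(c) There is a system in which, for every $\alpha>0$, Greedy does not asymptotically minimize $\Phi$. (See Theorem~\ref{th-tokens}.)}

\subsection{Basic notation and conventions}

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the sum of absolute values, and $a\wedge b$ for $\min\{a,b\}$. Powers and minima of vectors are taken componentwise. For $u\in\R^{\cq}$ we put $u_0=0$, and for an edge $(q,i)$ we put
$$
\Delta_{qi}(u)=u_{q+e_i}-u_q .
$$
The {\em drift} $\cd f$ of a function of the state is the sum, over all transitions, of the current intensity times the increment of $f$. It may depend on the past through the discipline. For the functions we use, $f(X(t))-\int_0^t\cd f\,ds$ is a martingale. Symbols $c$ and $C'$ denote positive constants that may change from line to line. In Sections~\ref{sec-main}--\ref{sec-proof} they depend only on the {\em model data} $(\bar\ck,\bar\cq,\lambda,\mu)$.

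\section{Arbitrary selection rule. Greedy optimality}\label{sec-main}

We treat all versions of the algorithm at once.

\begin{definition}[Approximately greedy discipline]\label{def-approx}
For $\alpha>0$ and $0<R\le 2r$, define the weights $w_q=(X_q/R)^\alpha\wedge1$. A discipline is $(\alpha,R,\epsilon)$-greedy if, whenever $r/2\le Z\le 2r$, it sends a type $i$ arrival to an available class $q$ such that $\Delta_{qi}(w)\le\Delta_{q'i}(w)+\epsilon$ for all available $q'$.
\end{definition}

Since $X_q\le Z$, Greedy-D is $(\alpha,2r,0)$-greedy. For $\alpha\le1$, the increment of $\Phi$ along an edge exceeds $X_{q+e_i}^\alpha-X_q^\alpha$ by a number in $[0,2]$. So Greedy-I is $(\alpha,2r,2(2r)^{-\alpha})$-greedy.

\begin{thm}\label{th-main}
There is a constant $C\ge1$, depending only on the model data, with the following property. Let $r\ge1$, $0<\alpha\le1/C$ and $0<R\le2r$, and consider any $(\alpha,R,1/C)$-greedy discipline. Suppose that $Y(0)$ has its stationary law, or that $\|Y(0)-\rho r\|_1\le\sqrt r$. The initial packing is arbitrary. Then for all $T>0$,
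\begin{equation}\label{eq-main}
\frac1T\int_0^T\pr\Big\{N(t)>L(Y(t))+CRe^{-1/(C\alpha)}\Big\}\,dt
~\le~ Cr^d\Big[\frac1T+\exp\Big(-e^{-C/\alpha}\frac{R^2}{r}\Big)\Big].
\end{equation}
\end{thm}

\begin{cor}\label{cor-main}
Consider a sequence of systems in steady state, with $r\to\infty$ and arbitrary selection rules.\\
(i) Under Greedy-D or Greedy-I with a fixed $\alpha\le1/C$,
$$\limsup_r \E N/r\le L^*+2Ce^{-1/(C\alpha)}.$$
(ii) Under Greedy-D or Greedy-I with $\alpha=\alpha(r)\to0$ and $\alpha\log r\to\infty$, we have $\E N/r\to L^*$.\\
(iii) Fix $\alpha\le1/C$ and $A\ge(3de^{C/\alpha})^{1/2}$. Under Greedy-D with each $X_q$ replaced by $X_q\wedge A\sqrt{r\log r}$, we have $\E N=rL^*+O(\sqrt{r\log r})$.
\end{cor}

{\em Proof.} Let $T\to\infty$ in (\ref{eq-main}), and denote the limit of the right-hand side by $p_r$. Additional customers can be served alone, and $\bar\ck$ is monotone, so $|L(y)-L(y')|\le\|y-y'\|_1$. Hence $\E L(Y)\le rL^*+O(\sqrt r)$. Since $N\le Z$ and $\E Z^2\le2r^2$, the Cauchy--Schwarz inequality gives
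\begin{equation}\label{eq-mean}
\E N\le rL^*+O(\sqrt r)+CRe^{-1/(C\alpha)}+r\sqrt{2p_r}.
\end{equation}
In (i) and (ii) take $R=2r$. Then $e^{-C/\alpha}R^2/r=r^{1-o(1)}$, so $p_r\to0$, and also $2(2r)^{-\alpha}\to0$. In (iii) take $R=A\sqrt{r\log r}$, which gives $p_r\le Cr^{-2d}$. $\Box$

{\bf Remark.} In general (iii) cannot be improved by more than the factor $\sqrt{\log r}$, by any discipline. Take one type, $\mu_1=1$, and room for two customers per server, so that $Y=2N-X_1$. In steady state $N$ jumps down, and hence also up, at mean rate $\E X_1$. Therefore $\E|Y(1)-Y(0)|\le6\E X_1$. The left-hand side is of order $\sqrt r$, while $\E N-rL^*=\E X_1/2$.

\section{Rounded weights, and related properties}\label{sec-round}

The function $\Phi$ is not a suitable Lyapunov function for us. It fluctuates at every transition, while the transitions that repair a bad packing may be very rare. We replace it by a maximum of finitely many affine functions. The slope of the leading function will be a rounding of the weight vector $w$, in which near-ties between edges have become exact ties. The next lemma allows this, because its tolerance $\delta$ need not be continuous or bounded away from zero. We will use it with $\nu=1/\alpha$.

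\begin{lem}[cf.\ \cite{OAI,PDZL}]\label{lem-affine}
Let $J$ be a finite set, $\bar t>0$, and $\delta:[0,\bar t]^J\to(0,\infty)$ any function. There is a finite family of functions
$$
\varphi_a(x)=u^a\cdot x-b_a(\nu),\qquad a\in\ca,
$$
whose slopes $u^a\in[0,\bar t]^J$ do not depend on the real parameter $\nu\ge1$, with the following properties.\\
(i) Each offset $b_a(\nu)$ is a finite sum of terms $s^\nu$ with fixed $s\in(0,\bar t)$. One of the $\varphi_a$ is the zero function.\\
(ii) There are $\sigma\in(0,1)$ and $\nu_0$ such that, for all $\nu\ge\nu_0$, $x\in\R_+^J$ and $a\in\ca$,
$$
\varphi_a(x)\ge\max_{a'}\varphi_{a'}(x)-\sigma^\nu
\quad\mbox{implies}\quad \|u^a-(x^{1/\nu}\wedge\bar t)\|<\delta(u^a).
$$
\end{lem}

{\em Proof.} We call the indices $a$ {\em labels}. Consider a sequence of pairs $(\nu,x)$ with $\nu\to\infty$ and $x^{1/\nu}\to w\in[0,\infty]^J$. Call a fixed label $a$ {\em nearly maximal} in a family if $(\max_{a'}\varphi_{a'}(x)-\varphi_a(x))^{1/\nu}\to0$ along the sequence. In place of (ii) it suffices to prove that, for every such sequence, each nearly maximal label satisfies
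\begin{equation}\label{eq-seq}
\|u^a-(w\wedge\bar t)\|<\delta(u^a).
\end{equation}
Indeed, if (ii) fails, take counterexamples with $\sigma\to0$ and $\nu_0\to\infty$. A subsequence on which $a$ is fixed and $x^{1/\nu}$ converges violates (\ref{eq-seq}).

Say that $a'$ {\em beats} $a$ if, for some $s>0$, eventually $\varphi_{a'}(x)-\varphi_a(x)\ge s^\nu$. A nearly maximal label cannot be beaten within its family. We use induction on $m=|J|$. For $m=0$ the zero function suffices. Let $m\ge1$.

{\em Step 1: a local family for each $t\in(0,\bar t]$.} We choose numbers $0=s_{m+1}<s_m<\dots<s_1<t$, together with labels of {\em rank} $h=m,m-1,\dots,1$, in this order. Suppose $s_{h+1}$ has been chosen. For each $S\subseteq J$ with $|S|=h$, apply the induction hypothesis on $J\setminus S$, with cap $s_{h+1}$ in place of $\bar t$. As the tolerance use $\delta$, with the coordinates in $S$ fixed at $t$. (For $h=m$ just take the zero function.) Extend each resulting slope by the value $t$ on $S$. These are the labels of rank $h$. Then choose $s_h\in(s_{h+1},t)$ such that $t-s_h<\delta(u^a)$ for all labels $a$ of rank $h$. When all ranks are done, add $s_1^\nu+\dots+s_h^\nu$ to every offset of rank $h$. Put $O_t=(s_1,2t-s_1)$.

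We claim that if $(\max_j w_j)\wedge\bar t\in O_t$, then every nearly maximal label $a$ of this family satisfies (\ref{eq-seq}). Let $a$ have rank $h$ and set $S$.

Let $j\notin S$. The label of rank $m$ exceeds $\varphi_a$ by at least $(t-s_{h+1})x_j-ms_{h+1}^\nu$. It does not beat $a$, so $w_j\le s_{h+1}$. The label $a$ is also nearly maximal among the labels with the same set $S$. The induction hypothesis therefore gives the bound (\ref{eq-seq}) for the coordinates outside $S$.

Let $j\in S$. We show that $w_j\ge s_h$. For $h=1$ this holds because $\max_l w_l>s_1$, while the other coordinates are at most $s_2$. Let $h\ge2$ and suppose $w_j<s_h$. Consider the label with set $S\setminus\{j\}$ that comes from the zero function. It exceeds $\varphi_a$ by at least
$$
s_h^\nu-tx_j-t\sum_{l\notin S}x_l=(1-o(1))s_h^\nu,
$$
so it beats $a$, a contradiction. Thus $s_h\le w_j\wedge\bar t<2t-s_1\le2t-s_h$. It follows that $|t-(w_j\wedge\bar t)|\le t-s_h<\delta(u^a)$, and the claim is proved.

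For $t=0$ let the family consist of the zero function, and put $O_0=(-\delta(0),\delta(0))$. The claim is then obvious.

{\em Step 2: gluing.} Take a minimal finite subcover of $[0,\bar t]$ by the intervals $O_t$. Only $O_0$ contains $0$, so the centers are $0=t_0<t_1<\dots<t_p$. By minimality, both endpoints of $O_{t_l}$ increase with $l$. Hence consecutive intervals overlap, and $\bar t\in O_{t_p}$. For $1\le l\le p$ choose $z_l\in(t_{l-1},t_l)\cap O_{t_{l-1}}\cap O_{t_l}$. With $z_0=0$ and $z_{p+1}=\bar t$, we have $[z_l,z_{l+1}]\subset O_{t_l}$ for all $l$.

Let {\em block} $l$ be the local family at $t_l$, with $z_l^\nu$ added to all its offsets. The required family is the union of the blocks. Property (i) is clear. For $l\ge1$ the number $z_l$ exceeds the left endpoint of $O_{t_l}$, so each offset in block $l$ equals $(1+o(1))z_l^\nu$.

Let a label $a$ in block $l$ be nearly maximal. If $l\ge1$ and $\max_jw_j<z_l$, then the zero function beats $a$. If $l<p$ and $\max_jw_j>z_{l+1}$, then the label of rank $m$ in block $l+1$ beats $a$, because it exceeds $\varphi_a$ by at least $(t_{l+1}-t_l)\max_jx_j-O(z_{l+1}^\nu)$. Therefore $(\max_jw_j)\wedge\bar t\in[z_l,z_{l+1}]\subset O_{t_l}$. Since $a$ is nearly maximal in its own block, Step 1 gives (\ref{eq-seq}). $\Box$

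We now attach prices to a slope. For $u\in[0,1]^{\cq}$, define the {\em prices} and the {\em reduced costs} by
\begin{equation}\label{eq-prices}
\eta_i=\min\{\Delta_{qi}(u):(q,i)\mbox{ is an edge, and }q=0\mbox{ or }u_q>0\},
\qquad \xi_k=u_{q(k)}-k\cdot\eta .
\end{equation}
Note that $|\eta_i|\le1$, $\xi_0=0$, and
\begin{equation}\label{eq-step}
\xi_{k+e_i}-\xi_k=\Delta_{q(k),i}(u)-\eta_i .
\end{equation}
The reduced cost of a server depends on its contents, but its increment (\ref{eq-step}) depends only on the class. This is why the selection rule will play no role. We call $u$ {\em proper} if all its prices are non-negative.

\begin{lem}\label{lem-proper}
If $u$ is proper, then $\Delta_{qi}(u)\ge\eta_i$ for {\em every} edge $(q,i)$. Consequently $\xi_k$ is non-negative and non-decreasing in $k$, and $\eta\cdot y\le L(y)$ for all $y\in\R_+^I$.
\end{lem}

{\em Proof.} If $q=0$ or $u_q>0$, then $\Delta_{qi}(u)\ge\eta_i\ge0$ by definition. On the remaining edges $u_q=0$, so $\Delta_{qi}(u)\ge0$. Hence $u_{q(k)}$ is non-decreasing in $k$. For an edge with $u_q=0$, pick $k\in q$. Then
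$$
\Delta_{qi}(u)=u_{q(k+e_i)}\ge u_{q(e_i)}=\Delta_{0i}(u)\ge\eta_i .
$$
The properties of $\xi$ now follow from (\ref{eq-step}). Finally, $k\cdot\eta\le u_{q(k)}\le1$ for all $k$. So $\eta\cdot y\le\sum_kx_k$ for every $x$ that is feasible in the definition of $L(y)$. $\Box$

\section{Proof of Theorem~\ref{th-main}}\label{sec-proof}

For $u\in[0,1]^{\cq}$, let $g(u)\in(0,1]$ be the smallest positive number among
$$
u_q,\qquad 1-u_q,\qquad \Delta_{qi}(u)-\Delta_{q'i}(u),
$$
taken over all classes, and over all pairs of edges with a common type. Apply Lemma~\ref{lem-affine} with $J=\cq$, $\bar t=1$ and $\delta=g/8$. The labels, their slopes, $\sigma$ and $\nu_0$ do not depend on $\alpha$, $R$ or $r$. Put
$$
g_*=\min_{a\in\ca}g(u^a),\qquad \gamma=1-g_*/2,\qquad H=R\sigma^{1/\alpha}/3 .
$$
We take $C$ so large that $1/C\le g_*/2$, and that $\alpha\le1/C$ implies $1/\alpha\ge\nu_0$ and $H\le r\min_i\rho_i/2$. It will be increased further below.

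Let $\eta^a$ and $\xi^a$ be given by (\ref{eq-prices}) for $u=u^a$. With $\nu=1/\alpha$, define
\begin{equation}\label{eq-ell}
\ell_a(X)=R\,\varphi_a\big(\{X_q/R\}\big)-\eta^a\cdot(Y-\rho r)
=\sum_k\xi^a_kX_k+r\,\eta^a\cdot\rho-Rb_a(\nu).
\end{equation}
Up to a constant, this is the total reduced cost of all servers. By (\ref{eq-step}), a transition changes it by at most $2$ in absolute value.

Call a state {\em typical} if $\|Y-\rho r\|_1\le H$. In a typical state $Y_i\ge\rho_ir/2$ and $r/2\le Z\le2r$. Call a label $a$ {\em relevant} at $X$ if $\ell_a(X)\ge\ell(X)-H$, where $\ell=\max_a\ell_a$.

\begin{lem}\label{lem-path}
Let $X$ be typical, and let $a$ be relevant at $X$.\\
(i) If $u^a_q<1$, then $X_q\le R\gamma^{1/\alpha}$.\\
(ii) No arrival increases $\ell_a$, whichever server is selected.\\
(iii) If $u^a$ is proper, no departure increases $\ell_a$.
\end{lem}

{\em Proof.} Write $u=u^a$ and $g=g(u)$. For each label, the term $\eta\cdot(Y-\rho r)$ in (\ref{eq-ell}) is at most $H$ in absolute value. So at the point $\{X_q/R\}$, the function $\varphi_a$ is within $3H/R=\sigma^{1/\alpha}$ of the maximum. Lemma~\ref{lem-affine} gives
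$$
\|u-w\|<g/8,
$$
where $w$ is the weight vector of Definition~\ref{def-approx}.

(i) If $u_q<1$, then $u_q\le1-g$, so $w_q<\gamma$.

(ii) Let $q'$ attain the minimum that defines $\eta^a_i$. Either $q'=0$, or $u_{q'}\ge g$ and hence $w_{q'}>0$. So $q'$ is available. If a type $i$ arrival is sent to class $q$, then
$$
\Delta_{qi}(u)-\Delta_{q'i}(u)<\Delta_{qi}(w)-\Delta_{q'i}(w)+g/2\le1/C+g/2\le g .
$$
By the definition of $g$, the left-hand side is not positive. By (\ref{eq-step}), it is the increment of $\ell_a$.

(iii) This follows from Lemma~\ref{lem-proper}. $\Box$

For a label $a$ with proper slope, call a server {\em defective} if its configuration has $\xi^a_k>0$. A defective server loses its reduced cost if all its customers leave before anything else happens. This has probability at least of order $r^{-d}$, and no selection rule can prevent it. We build this observation into the Lyapunov function.

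Let $h_a(X)$ be the least number of customers in a defective server. Put $h_a=\infty$ if there is no defective server, or if $u^a$ is not proper. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme service rates. In a typical state the total transition rate is at most $\Lambda r$, where $\Lambda=\sum_i\lambda_i+2\mu_{\max}$. Fix $\kappa\in(0,1)$ such that $e^{-\xi^a_k}\le1-\kappa$ whenever $\xi^a_k>0$. Define
$$
\zeta=\frac{\kappa\mu_{\min}}{2\Lambda r}<\frac12,\qquad
G_a=e^{\ell_a}(1-\zeta^{h_a}),\qquad G=\sum_{a\in\ca}G_a,
$$
where $\zeta^\infty=0$. Thus $e^{\ell_a}/2\le G_a\le e^{\ell_a}$ and $e^\ell/2\le G\le|\ca|e^\ell$.

\begin{lem}\label{lem-drift}
Let $C$ be large enough, let $X$ be typical, and let $a$ be relevant at $X$. If $u^a$ is proper and no server is defective, then $\cd G_a\le0$. In all other cases $\cd G_a\le-c\,r^{1-d}e^{\ell_a}$.
\end{lem}

{\em Proof.} Suppose first that $u^a$ is proper. By Lemma~\ref{lem-path}, after any transition $G_a$ is at most the present value of $e^{\ell_a}$. This proves the first statement. It also shows that if $h=h_a<\infty$, then every increment of $G_a$ is at most $e^{\ell_a}\zeta^h$.

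Consider a departure from a defective server with $h$ customers. If the server remains defective, then $h_a$ becomes $h-1$. Otherwise its reduced cost drops to zero, and $e^{\ell_a}$ is multiplied by at most $1-\kappa$. In both cases the increment of $G_a$ is at most $e^{\ell_a}(\zeta^h-\kappa\zeta^{h-1})$. Such a departure has intensity at least $\mu_{\min}$. Since $h\le d$,
$$
\cd G_a\le e^{\ell_a}\zeta^{h-1}(\Lambda r\zeta-\kappa\mu_{\min})
=-\tfrac12\kappa\mu_{\min}\zeta^{h-1}e^{\ell_a}\le-c\,r^{1-d}e^{\ell_a}.
$$

Now suppose that $u=u^a$ is not proper. Then $G_a=e^{\ell_a}$, and $\eta_j<0$ for some $j$. Call a customer {\em ordinary} if the class $q$ of its server has $u_q=1$. By Lemma~\ref{lem-path}(i), all but at most $\beta r$ customers are ordinary, where $\beta=2d|\cq|\gamma^{1/\alpha}$.

Let an ordinary type $i$ customer depart, leaving its server in class $q'$. The increment of $\ell_a$ is $\eta_i-(1-u_{q'})$, which is at most $\eta_i$. It is also at most $0$. This follows from (\ref{eq-prices}) if $u_{q'}>0$, and from $\eta_i\le1$ if $u_{q'}=0$. Arrivals do not increase $\ell_a$, and the remaining departures increase it by at most $2$. Hence
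$$
\cd G_a\le r\,e^{\ell_a}\big[e^2\mu_{\max}\beta-\mu_{\min}(\rho_j/2-\beta)(1-e^{\eta_j})\big].
$$
The finitely many prices do not depend on $\alpha$, while $\beta\to0$ as $\alpha\to0$. So for large $C$ the right-hand side is at most $-c\,re^{\ell_a}\le-c\,r^{1-d}e^{\ell_a}$. $\Box$

{\em Remainder of the proof of Theorem~\ref{th-main}.} Call a state {\em certified} if it is typical, and some relevant label $a$ has a proper slope and no defective server. In such a state $\eta^a\cdot Y=\sum_qu^a_qX_q$. By Lemmas~\ref{lem-proper} and \ref{lem-path}(i),
\begin{equation}\label{eq-cert}
N-L(Y)\le N-\eta^a\cdot Y=\sum_q(1-u^a_q)X_q\le|\cq|R\gamma^{1/\alpha}.
\end{equation}
It remains to bound the time spent in states that are not certified.

In a typical state, each irrelevant label has $\cd G_a\le\Lambda re^{\ell+2-H}$, and each relevant label has $\cd G_a\le0$. If the state is typical but not certified, a label attaining $\ell$ has $\cd G_a\le-c\,r^{1-d}e^\ell$. By concavity, $\cd\log G\le\cd G/G$. In an arbitrary state, the increments of $\log G$ are at most $2+\log2$, and the total rate is at most $C'(r+Z)$. Together these bounds give, in every state,
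\begin{equation}\label{eq-logG}
\cd\log G\le-c\,r^{1-d}\,{\bf 1}\{X\mbox{ is not certified}\}+C're^{-H}+C'(r+Z)\,{\bf 1}\{X\mbox{ is not typical}\}.
\end{equation}

If $Y(0)$ has its stationary law, then $Y_i(t)$ is Poisson with mean $\rho_ir$. Under the other assumption, given $Y(0)$, it is a sum of independent binomial and Poisson variables, with mean within $\sqrt r$ of $\rho_ir$. In both cases $\E Z(t)^2\le C'r^2$. Since $H\le r$, the Chernoff bound gives $\pr\{X(t)\mbox{ is not typical}\}\le C'e^{-cH^2/r}$. By the Cauchy--Schwarz inequality, the last two terms of (\ref{eq-logG}) have expectation at most $C're^{-cH^2/r}$.

The offsets $b_a(\nu)$ are bounded and $R\le2r$, so $|\log G|\le C'(r+Z)$. Integrating (\ref{eq-logG}) over $[0,T]$ and taking expectations, we obtain
$$
\frac1T\int_0^T\pr\{X(t)\mbox{ is not certified}\}\,dt\le C'r^d\Big[\frac1T+e^{-cH^2/r}\Big].
$$
Since $H=R\sigma^{1/\alpha}/3$, this and (\ref{eq-cert}) give (\ref{eq-main}) for large $C$. $\Box$

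\section{Oldest-first selection. Slow relaxation}\label{sec-slow}

The proof above relies on rare bursts of departures from a single server. We now show that the system may really have to wait for them.

Fix an integer $n\ge9$. There is one resource, with capacity $2n+1$. Type 1 ({\em small}) has size $1$, and type 2 ({\em large}) has size $n+1$. The classes are the loads, and $d=2n+1$. Let
$$
\mu_1=\mu_2=1,\qquad \omega=\frac1{4n+4},\qquad \rho_1=\frac n2,\qquad\rho_2=1-\omega .
$$
When $Y/r$ is close to $\rho$, all small customers fit next to large ones, and $L(Y)=Y_2$.

\begin{thm}\label{th-slow}
For every $\alpha>0$ there are initial states, with $Y(0)=\rho r+O(1)$, such that under Greedy-D with oldest-first selection,
$$
\pr\big\{N(t)\ge L(Y(t))+\lfloor\omega r\rfloor\ \mbox{ for all }t\le r^{n/4-2}\big\}\to1,\qquad r\to\infty .
$$
\end{thm}

{\em Proof.} Constants in this proof may depend on $n$ and $\alpha$. Put $T=r^{n/4-2}$.

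{\em The initial state.} For $s\in[0,1/n]$, consider the probability vector on $\{0,\dots,n\}$ proportional to $(1-sj)^{1/\alpha}$. It is non-increasing, so it is a mixture of the uniform laws on the sets $\{0,\dots,m\}$, $m\le n$. Its mean is $n/2$ for $s=0$, and at most $(n-1)/2$ for $s=1/n$. Choose $s\in(0,1/n)$ so that the mean is $n/2-1/4$, and call this vector $x^\circ$. The uniform law with $m=n$ then has weight at least $1/2$. Hence $x^\circ_j\ge2\omega$ for all $j$. Note that $(x_j^\circ)^\alpha$ is a strictly decreasing affine function of $j$.

Initially there are $\lfloor x^\circ_jr\rfloor$ servers with load $n+1+j$, for $0\le j\le n$, and no other occupied servers. Among the full servers, $\lfloor\omega r\rfloor$ contain only small customers. We call them {\em bad}, and let them be the oldest. Every other server contains a large customer. Then $Y(0)=\rho r+O(1)$.

{\em A stopping time.} Let $V_j$ be the number of servers with load $n+1+j$. Call an occupied server {\em light} if its load is at most $n$, and let $M$ be the number of light servers. For $1\le j\le n$, let $S_j$ be the number of servers with load $j$ or $n+1+j$. Put $S_0=r-\sum_{j\ge1}S_j$ and $z=S/r-x^\circ$. Arrivals and departures of large customers do not change $S$. Let $\tau$ be the first time at which one of the following fails:
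\begin{itemize}
\item[(a)] $\|Y-\rho r\|_1\le r^{2/3}$ and $M\le r^{2/3}$;
\item[(b)] $\|z\|\le r^{-1/4}$;
\item[(c)] at most $r^{5/6}$ bad servers are not full;
\item[(d)] every bad server has load at least $n+1$.
\end{itemize}
Before $\tau$ we have $N\ge Y_2+\lfloor\omega r\rfloor$ and $L(Y)=Y_2$. So it suffices to prove that $\pr\{\tau\le T\}\to0$.

We first describe the placements before $\tau$, for large $r$. Suppose that every server with load above $n$ is bad or contains a large customer. Then $\sum_jV_j=Y_2+\lfloor\omega r\rfloor$, and (a) gives
\begin{equation}\label{eq-VS}
V_j=S_j+O(r^{2/3}),\qquad0\le j\le n .
\end{equation}
So $(V_j/r)^\alpha=(x_j^\circ)^\alpha+o(1)$, while the light classes have $(X_q/r)^\alpha=o(1)$. It follows that a small arrival always goes to a server with load above $n$, and that a large arrival goes to a light server whenever there is one. The supposition is thus preserved by every transition, and it holds at all times before $\tau$.

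{\em Condition (a).} At any fixed time, $\pr\{\|Y-\rho r\|_1>r^{2/3}-1\}\le C'\exp(-cr^{1/3})$, and before $\tau$ the transition rate is $O(r)$. So the probability that the bound on $Y$ fails at $\tau\le T$ tends to $0$.

Before $\tau$, the count $M$ increases only when a large customer leaves a server that it shares with small ones. At least $V_0-\omega r\ge(\omega-o(1))r$ large customers are alone. Hence $M$ increases at rate at most $(\rho_2-\omega/2)r$. When positive, it decreases at rate at least $\rho_2r$. It is thus dominated by a stable M/M/1 queue run at speed $r$. Such a queue reaches $r^{2/3}-1$ by time $T$ with vanishing probability.

{\em Condition (b).} Put $\beta_j=\alpha(x^\circ_j)^{\alpha-1}$, and
$$
\Psi=\frac12\sum_{j=0}^n\beta_jz_j^2,\qquad v_j=\beta_{j+1}z_{j+1}-\beta_jz_j\quad(0\le j<n).
$$
Let $v_{\min}$ and $v_{\max}$ be the smallest and the largest $v_j$. By (\ref{eq-VS}) and (b), $(V_j/r)^\alpha=(x_j^\circ)^\alpha+\beta_jz_j+O(r^{-1/3})$. So a small arrival moves a unit from some $S_j$ to $S_{j+1}$, with $v_j\le v_{\min}+O(r^{-1/3})$. This changes $r\Psi$ by $v_j+O(1/r)$.

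For the present estimate we kill the process when (d) fails. Any other small departure moves a unit from some $S_{j+1}$ to $S_j$, and changes $r\Psi$ by $-v_j+O(1/r)$. For each $j$ the rate of such moves is at least $S_{j+1}\ge\omega r$. By (a) and (c), these rates sum to $\rho_1r+O(r^{5/6})$. Since $|v_{\min}|=O(r^{-1/4})$, these transitions contribute at most
\begin{equation}\label{eq-Psi}
-\omega r(v_{\max}-v_{\min})+O(r^{2/3})
\end{equation}
to the drift of $r\Psi$.

We have $\sum_jz_j=0$. Also $\sum_jjz_j=O(r^{-1/3})$, because $\sum_jjS_j=Y_1-(n+1)\lfloor\omega r\rfloor$. The number $\beta_jz_j$ differs from $\beta_0z_0+jv_{\min}$ by at most $n(v_{\max}-v_{\min})$. Multiplying by $z_j$ and summing, we get
$$
c\|z\|^2\le2\Psi\le C'\|z\|\,(v_{\max}-v_{\min}+r^{-1/3}).
$$
So (\ref{eq-Psi}) is at most $-cr\|z\|+O(r^{2/3})$. The jumps of $r\Psi$ are $O(r^{-1/4})$, and they occur at rate $O(r)$. Therefore, before $\tau$,
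$$
\cd e^{r\Psi}\le e^{r\Psi}\big(-cr\|z\|+O(r^{2/3})\big)\le\exp(C'r^{1/3}).
$$
The last inequality holds because the middle expression is negative unless $\|z\|=O(r^{-1/3})$. When (b) fails, $r\Psi\ge c\sqrt r$. By optional stopping, the probability that (b) fails at $\tau\le T$, while (d) holds, is at most $(1+T)\exp(C'r^{1/3}-c\sqrt r)\to0$.

{\em Condition (c).} For $0\le j<n$, let $D_j$ be the number of bad servers with load at most $n+1+j$, and put $D_{-1}=0$. Let $U_j$ be the number of servers that are not bad and contain more than $j$ small customers. Then
$$
U_j=\sum_{l>j}S_l-\lfloor\omega r\rfloor+D_j .
$$
So before $\tau$, the difference $U_j-D_j$ stays within $O(r^{3/4})$ of a constant.

Downward jumps of $U_j$ have intensity at least $S_{j+1}-\omega r\ge\omega r/2$. By thinning, before $\tau$ they include the points of a Poisson process of rate $\omega r/2$. Let $\Omega_r$ be the event that each of these $n$ Poisson processes has at least $\omega r(t_2-t_1)/4-\sqrt r$ points in every interval $(t_1,t_2]\subset[0,T]$. A union bound over a grid of mesh $r^{-1/2}$ shows that $\pr\{\Omega_r\}\to1$.

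Call a maximal time interval before $\tau\wedge T$, during which some bad server has load $n+1+j$, a {\em $j$-period}. Because of oldest-first selection, $U_j$ cannot increase during a $j$-period. At its start $t_1$ we have $D_j(t_1)=D_{j-1}(t_1)+1$. So on $\Omega_r$, at any time $t_2$ of the period,
$$
0\le D_j(t_2)\le D_{j-1}(t_1)-\omega r(t_2-t_1)/4+O(r^{3/4}).
$$
Outside $j$-periods $D_j=D_{j-1}$. By induction on $j$, on $\Omega_r$ all $D_j$ are $O(r^{3/4})$ before $\tau\wedge T$, and every $j$-period has length at most $\theta=C'r^{-1/4}$. In particular, on $\Omega_r$ condition (c) does not fail at $\tau\le T$.

{\em Condition (d).} Suppose that $\Omega_r$ holds and a bad server reaches load $n$ at $\tau\le T$. Consider its steps after it last ceased to be full. There are $p\ge n$ downward steps and $p-n$ upward steps. Each downward step occurs within time $\theta$ of the preceding step. Given the past, a server has a departure within time $\theta$ with probability at most $d\theta$. For a given $p$ there are at most $4^p$ orders of the steps. So a given departure from a full bad server is followed by such a sequence with probability at most
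$$
\sum_{p\ge n}(4d\theta)^p=O(r^{-n/4}).
$$
The expected number of such departures in $[0,T]$ is $O(rT)$. Hence the event in question has probability $O(r^{1-n/4}T)=O(1/r)$. $\Box$

{\bf Remark.} In the closed system of \cite{St13}, a departing customer is at once placed again. There the trap is permanent. Take capacity $3$, sizes $1$ and $2$, and $Y_2>2Y_1$. Servers with load $2$ then outnumber those with load $1$, and those with load $3$. So Greedy-D always sends a small customer to load $2$. If the oldest servers contain three small customers each, every customer leaving one of them returns to it, and these servers are wasted forever. Thus Theorem~\ref{th-main} is a property of the open system, where a departure is not immediately followed by a replacement.

\section{Greedy without tokens. Non-optimality for the convex objective}

One might hope to deduce Corollary~\ref{cor-main}(i), at least for exact configurations, from convergence to the minimizer of $\Phi$. We show that this convergence is false.

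Take two resources with capacities $(6,5)$, and four types with requirements $(5,1)$, $(4,1)$, $(1,3)$ and $(2,4)$. Listed by the types they contain, the non-zero configurations are $1$, $2$, $3$, $4$, $13$, $23$ and $24$. Their loads are distinct, so the choice of a server within a class is immaterial. Let
$$
\rho=(4,6,2,2),\qquad\mu=(1,1,1/10,1).
$$
For every $\alpha>0$, the unique minimizer of $\Phi$ on $\{x\ge0:\sum_kkx_k=\rho\}$ is
$$
x^*_1=x^*_2=3,\qquad x^*_{13}=x^*_{23}=1,\qquad x^*_{24}=2,\qquad x^*_3=x^*_4=0 .
$$
Indeed, $x^*$ is feasible, and it satisfies the Kuhn--Tucker conditions $(x_k^*)^\alpha=\max\{k\cdot\eta,0\}$ with $\eta=(3^\alpha,\,3^\alpha,\,1-3^\alpha,\,2^\alpha-3^\alpha)$.

\begin{thm}\label{th-tokens}
For every $\alpha>0$, under Greedy-D or Greedy-I in steady state, no subsequence of $X/r$ converges in distribution to $x^*$. Consequently, $\liminf_{r\to\infty}\E\Phi(X/r)>\Phi(x^*)$.
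\end{thm}

{\em Proof.} Suppose such a subsequence exists. Along it $\E X/r\to x^*$, by uniform integrability. When $X/r$ is near $x^*$ and $r$ is large, the algorithm acts as follows. A type 1 or type 2 arrival joins a server in configuration $3$ whenever there is one. This is because the increment, divided by $r^\alpha$, is then close to $1$, against about $2^\alpha$ for configuration $4$ and $3^\alpha$ for an empty server. A type 3 arrival does not take an empty server, because a negative increment is available.

Let $\pi_r=\pr\{X_3>0\}$. We compare mean transition rates, divided by $r$. Servers enter configuration $3$ at rate $\mu_1x^*_{13}+\mu_2x^*_{23}+o(1)=2+o(1)$. They leave it at rate $(\lambda_1+\lambda_2)\pi_r+o(1)=10\pi_r+o(1)$. Hence $\pi_r\to1/5$. Servers then enter configuration $23$ at rate at least $\lambda_2\pi_r-o(1)\to6/5$. But they leave it at rate $(\mu_2+\mu_3)x^*_{23}+o(1)\to11/10$, a contradiction.

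The laws of $X/r$ are tight, and all their limit points are supported on the feasible set. None of them is concentrated at $x^*$. The second statement now follows from Fatou's lemma. $\Box$

\section{Some generalizations}

\subsection{Inexact counts and self-tuning parameters}

Suppose Greedy-D is run with weights which, up to a common positive factor, are within $\epsilon/4$ of $w$ whenever $r/2\le Z\le2r$. Then it is $(\alpha,R,\epsilon)$-greedy. For example, errors in the counts $X_q$ by a factor of at most $F\ge1$ change each weight by at most $F^\alpha-1$. So Theorem~\ref{th-main} tolerates errors by a factor $e^{c/\alpha}$, even adversarial ones.

The same observation removes all parameters from Corollary~\ref{cor-main}(iii), at a small cost. Put $\alpha(s)=(\log\log s)^{-1/2}$ and $R(s)=\sqrt s\log s$, and use the weights $(X_q/R(s))^{\alpha(s)}\wedge1$ with $s=Z+16$. For $r/2\le Z\le2r$, the ratio $\alpha(s)/\alpha(r)$ tends to $1$, and $R(s)/R(r)$ stays between two positive constants. The rule is therefore $(\alpha(r),R(r),o(1))$-greedy. Moreover, $e^{-C/\alpha(r)}R(r)^2/r=(\log r)^{2-o(1)}$. By (\ref{eq-mean}), this single rule has $\E N=rL^*+o(\sqrt r\log r)$ for all model data and all selection rules.

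\subsection{More general service time distributions}

The proof of Theorem~\ref{th-main} uses two facts about service times. Each customer departs with an intensity in $[\mu_{\min},\mu_{\max}]$, and $Y(t)$ satisfies the moment and tail bounds stated after (\ref{eq-logG}). Suppose the type $i$ service time has mean $1/\mu_i$ and a hazard rate between two positive constants. Suppose also that the initial customers, with their ages, are drawn from the stationary M/G/$\infty$ system. Then $Y_i(t)$ is Poisson with mean $\rho_ir$, and both facts hold. So Theorem~\ref{th-main} and Corollary~\ref{cor-main} remain valid, with $C$ depending also on the two constants.

\section{Discussion}

An operator who uses Greedy may choose among equally loaded servers by any criterion, without losing steady-state optimality. The proof shows more than a bound on $N$. In a certified state, {\em every} occupied server has contents of maximal value $k\cdot\eta$ among all contents with its load, for one dual feasible price vector $\eta$. The algorithm achieves this without looking at contents. The benefit of random selection is speed: with it, Greedy repairs a bad packing on the fluid time scale, in the settings of \cite{St13}. Without it the repair can take a high power of $r$, and the limits $t\to\infty$ and $r\to\infty$ do not commute.

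Several questions remain. The constant $C$ comes from a compactness argument, so our results do not say how large a given system must be. The exponent of the worst-case relaxation time is only located between about $d/8$ and $d$. Finally, we do not know whether the condition $\alpha\log r\to\infty$ in Corollary~\ref{cor-main}(ii), or the factor $\sqrt{\log r}$ in (iii), is necessary.

\end{document}
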